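# Symmetrization and Error Bounds for Monotone Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural residual of a monotone affine variational inequality over a nonempty polyhedron is shown to be equivalent in norm to the gradient of a convex piecewise quadratic function, even when the matrix of the problem is not symmetric. One function serves for all constant terms of the affine map, which only tilt it and translate it in a Lipschitz manner. The constants of equivalence depend only on the two matrices of the problem. The underlying fact is that the solution sets of a monotone linear complementarity problem are, for all constant terms at once, translates of linear images of the solution sets of one larger symmetric monotone problem. A sign condition characterizes the square matrices that admit such a representation. As an application, the best error bound of every solvable monotone problem is determined, up to constants, by the value function of a single strictly convex quadratic program. The construction is finite, but no polynomial bound on its size is claimed.

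## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, not necessarily symmetric, and let $A$ be an $m\times n$ matrix. The monotone affine variational inequality asks for an $\bar x\in X$ with

$$(x-\bar x)^T(M\bar x+q)\ge0\qquad\forall x\in X:=\{x\mid Ax\ge b,\ x\ge0\}.\tag{1.1}$$

Its solution set $\bar X$ is the set of zeros of the natural residual

$$r(x):=x-y(x),\qquad y(x):=(x-Mx-q)^+,\tag{1.2}$$

where $(\cdot)^+$ is the projection on $X$. Building on [18] and on the local bound of Luo and Tseng [15], Mangasarian [16, Theorem 3.3] proved that a solvable problem has a constant $\alpha$ such that

$$\operatorname{dist}(x,\bar X)\le\alpha(1+\|y(x)\|)\,\|r(x)\|\qquad\forall x\in X.\tag{1.3}$$

The factor $1+\|y(x)\|$ cannot in general be omitted. Later work supplied other global residuals [14, 17] and determined when $\|r(x)\|$ alone suffices [13].

It is pointed out in [16] that $r$ is the gradient projection map of a quadratic program when $M$ is symmetric, and the application of (1.3) given there is confined to that case. This suggests a question which does not seem to have been asked: *Does the asymmetry of $M$ produce any behavior of the error, or of the residual, that is not already found in convex minimization?*

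We show that it does not. For each $b$ with $X\ne\emptyset$ there is a convex piecewise quadratic function $f_b$, independent of $q$, such that

$$c^{-1}\|r(x)\|\le\|\nabla f_b(x-L(q,b))+q\|\le c\,\|r(x)\|\qquad\forall x,q\in R^n.\tag{1.4}$$

The piecewise linear map $L$ and the constant $c$ depend only on $M$ and $A$. Thus a translation carries $\bar X$ onto the set of minimizers of $f_b(\xi)+q^T\xi$, and changes the residual by at most a fixed factor.

We obtain (1.4) from a result on the linear complementarity problem (LCP), whose solution set we write as

$$Z(N,p):=\{z\mid z\ge0,\ Nz+p\ge0,\ z^T(Nz+p)=0\}.$$

For each positive semidefinite $N$ there are a *symmetric* positive semidefinite $\hat N$, a matrix $B$ and a continuous piecewise linear map $L$ such that

$$Z(N,p)=L(p)+B\,Z(\hat N,B^Tp)\qquad\forall p.\tag{1.5}$$

In fact (1.5) is possible for a square matrix $N$ if and only if

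$$d_i(Nd)_i\le0\ \ \forall i\quad\Longrightarrow\quad N^Td=-\Lambda Nd\ \text{ for some diagonal }\Lambda\ge0,\tag{1.6}$$

where $\Lambda$ may depend on $d$. This condition resembles one in the definition of Eaves's class of matrices [7].

For a single $p$ a formula like (1.5) would be of no interest, and for a $P$-matrix all the work can be done by $L$. The content of (1.5) lies in problems whose solution sets jump as $p$ varies. It says that the whole pattern of jumps is that of one convex quadratic program whose linear term is being perturbed.

Earlier reductions to optimization do not give this. The classical quadratic program for a monotone LCP [5] has $p$ in its constraints as well as in its objective. The differentiable merit functions of [9, 19] are in general not convex. Inverse parametric programming [10] represents continuous single-valued piecewise affine maps. The closest results are the decompositions of Asplund [1] and of Borwein and Wiersma [2], which write a monotone operator as a subdifferential plus a monotone remainder. Our remainder is single-valued and Lipschitz, and Section 4 shows that it cannot always be monotone too. For recent work on maximality of polyhedral monotone operators see [12].

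Section 2 contains three lemmas. In Section 3 we prove the characterization (1.5)–(1.6) (Theorem 3.1) and the equivalence (1.4) (Theorem 3.2). We then find the order of the best error bound for (1.1) (Theorem 3.3). Section 4 gives examples and limitations.

Our notation is as follows. The norm is Euclidean, $z_+$ is the projection of $z$ on the nonnegative orthant, and $\varepsilon_i$ is the $i$th coordinate vector. The one-sided derivative of $h$ at $v$ in the direction $w$ is $h'(v;w)$, and $f^*$ is the convex conjugate of $f$. A map on a polyhedral cone is *piecewise linear* (PL) if it is continuous and the cone is a finite union of polyhedral cones on each of which the map is linear. *Piecewise quadratic* (PQ) functions are defined in the same way with quadratic forms.

## 2. Preliminary Background: Piecewise Linear Functions and Fans

PL maps are Lipschitz and are closed under linear combinations, maxima and composition. Products of two PL functions are PQ. We also use the following standard facts.

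**(F1)** A PL function on $R^k$ is a difference of two finite maxima of linear functions. (It becomes convex on adding a large multiple of $\sum_j|\ell_j|$, where the hyperplanes $\ell_j=0$ contain the facets of its pieces.)

**(F2)** The solution of a strictly convex quadratic program is a PL function of its linear term and right-hand side, where it is feasible. A quadratic function bounded below on a nonempty polyhedron attains its minimum there [8].

**(F3)** If a quadratic form $Q_1$ is positive definite on the null space of a positive semidefinite form $Q_2$, then $Q_1+\gamma Q_2$ is positive definite for large $\gamma$.

**(F4)** A monotone operator $T$ on $R^k$ is maximal if $I+T$ is onto, and then the closure of its domain is convex [20, Theorems 12.12 and 12.41].

The first lemma moves all discontinuities of a certain kind of vector field into a gradient. Related continuous primitives are constructed for finite elements in [3]. Our proof uses Moreau envelopes.

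**2.1 Lemma** (Continuous field plus gradient) *For any PL functions $g,h$ on $R^k$ there are a PL map $K:R^k\to R^k$ and a PQ function $\chi$ such that*

$$g(v)\,h'(v;w)=K(v)^Tw+\chi'(v;w)\qquad\forall v,w\in R^k.\tag{2.1}$$

**Proof** Let $\mathcal H$ be the set of PL functions $h$ for which the assertion holds with every $g$. It is a vector space, and it contains each linear $h$ (take $K=g\nabla h$, $\chi=0$). Since $\max\{h_1,h_2\}=h_1+(h_2-h_1)_+$, it suffices by (F1) to show that $h\in\mathcal H$ implies $h_+\in\mathcal H$. By (F1) again, we may assume that $g$ is the support function of a polytope $P$.

For $t\ge0$ define

$$\psi(v,t):=\min_\pi\ \{t\,g(v-\pi)+\tfrac12\|\pi\|^2\}.$$

The minimizer $\pi(v,t)$ is the projection of $v$ on $tP$. It is PL by (F2), and $\pi(v,0)=0$. Put $\pi_1=\pi(v_1,t_1)$. Using $\pi_1+v_2-v_1$ as a trial point for $\psi(v_2,t_2)$ gives

$$\psi(v_2,t_2)-\psi(v_1,t_1)\le\pi_1^T(v_2-v_1)+g(v_1-\pi_1)(t_2-t_1)+\tfrac12\|v_2-v_1\|^2 .$$

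The same inequality holds with the indices exchanged, and $\pi$ is continuous. Hence $\psi$ is differentiable on the closed halfspace $t\ge0$, with gradient $(\pi,\,g(v-\pi))$.

Now put

$$\bar\pi(v):=\pi(v,h_+(v)),\qquad \bar\chi(v):=\psi(v,h_+(v)),\qquad \bar g(v):=g(v)-g(v-\bar\pi(v)).$$

Then $\bar\pi$ and $\bar g$ are PL, $\bar\chi$ is PQ, and the chain rule gives

$$g(v)\,(h_+)'(v;w)=\bar\chi'(v;w)-\bar\pi(v)^Tw+\bar g(v)\,(h_+)'(v;w).$$

Where $h(v)\le0$ we have $\bar g(v)=0$, and where $h(v)>0$ we have $(h_+)'=h'$. So the last term equals $\bar g(v)h'(v;w)$ everywhere. This has the form (2.1) because $h\in\mathcal H$. ∎

By a *fan* we mean a finite covering of $R^k$ by *cells*, each a cone with $k$ linearly independent generators, any two of which meet in a common face. We choose one generator on each ray and make these the columns $v_i$ of a matrix $V$. Each $v$ then has a unique representation $v=V\lambda(v)$ with $\lambda(v)\ge0$ supported on the generators of a cell. The map $\lambda$ is PL.

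Refinement by splitting two-dimensional faces is a familiar device (see [6]). We need the convex penalty that can be carried along with it.

**2.2 Lemma** (Fan with a convex penalty) *Given finitely many hyperplanes through the origin, there is a fan each cell of which lies on one side of each hyperplane, together with a symmetric matrix $E$ with nonnegative entries such that:*

*(a) $E_{ij}=0$ whenever $v_i$ and $v_j$ are generators of one cell, including when $i=j$;*

*(b) $\mu^TE\mu>0$ whenever $V\mu=0$ and $\mu\ne0$.*

**Proof** Start with the orthants. Let $\mu_i^\pm$ be the coefficients of the generators $\pm\varepsilon_i$, and take $\mu^TE\mu=\sum_i\mu_i^+\mu_i^-$. Then (a) and (b) hold.

Let $\ell=0$ be one of the hyperplanes, and suppose that two generators of a cell satisfy $\ell(v_i)>0>\ell(v_j)$. Choose $v_0=a_iv_i+a_jv_j$ with $a_i,a_j>0$ and $\ell(v_0)=0$. Split every cell having both generators into two, by putting $v_0$ in place of $v_i$ or of $v_j$. The result is a fan with one fewer such pair. After finitely many splittings no cell crosses $\ell=0$, and later splittings preserve this. It remains to update $E$ at each splitting.

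Let $S$ be the linear map that deletes the coordinate $\mu_0$ and adds $a_i\mu_0$ to $\mu_i$ and $a_j\mu_0$ to $\mu_j$. The new generator matrix is $VS$. Define

$$\mu^TE^{\rm new}\mu:=\gamma\,(S\mu)^TE(S\mu)+\mu_i\mu_j,\qquad\gamma>0.$$

The entries of $E^{\rm new}$ are nonnegative. If $\mu\ge0$ is supported on a new cell, then $S\mu$ is supported on an old one and $\mu_i\mu_j=0$. This gives (a).

On the null space of $VS$ the form $(S\mu)^TE(S\mu)$ is nonnegative and vanishes only when $S\mu=0$. In that case $\mu_i\mu_j=a_ia_j\mu_0^2$, which is positive unless $\mu=0$. So (b) holds for large $\gamma$ by (F3). ∎

The last lemma compares residuals. Write $r(x,q)$ for (1.2). Here $M$ may be any square matrix and $X$ any nonempty closed convex set.

**2.3 Lemma** (Equivalence of residuals) *Let $\nabla f$ and $L$ be Lipschitz with constants $\kappa$ and $\nu$. Suppose that $G(x,q):=\nabla f(x-L(q))+q$ has the same zeros as $r(x,q)$. Then for all $x$ and $q$,*

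$$\|G\|\le\big(\kappa+(1+\kappa\nu)\|I-M\|\big)\|r\|,\qquad\|r\|\le\big(1+\nu(1+\|I-M\|)\big)\|G\|.$$

**Proof** Let $r=r(x,q)$. By the characterization of a projection, $x-r$ solves (1.1) with $q$ replaced by $q+(M-I)r$. So $G$ vanishes at $(x-r,\ q+(M-I)r)$, and the first inequality follows from the Lipschitz bounds.

Next let $G=G(x,q)$, $\tilde q=q-G$ and $\tilde x=x-L(q)+L(\tilde q)$. Then $G(\tilde x,\tilde q)=0$, and hence $r(\tilde x,\tilde q)=0$. Projections are nonexpansive, so

$$\|r(x,q)\|\le(1+\|I-M\|)\|x-\tilde x\|+\|q-\tilde q\|.$$

This gives the second inequality. ∎

## 3. Symmetrization and Error Bounds

We begin with the LCP. Condition (1.6) holds for every positive semidefinite $N$ with $\Lambda=I$, since $d^TNd\le0$ then forces $(N+N^T)d=0$.

**3.1 Theorem** (Symmetrization of the linear complementarity problem) *For a real $k\times k$ matrix $N$ the following are equivalent.*

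*(i) $N$ satisfies (1.6).*

*(ii) There are a symmetric positive semidefinite $\hat N$, a matrix $B$ and a PL map $L$ for which (1.5) holds.*

*(iii) There are a convex function $f$ on $R^k$ with PL gradient, a PL map $L$ and a constant $c\ge1$ such that, for all $z$ and $p$,*

$$c^{-1}\|\min\{z,Nz+p\}\|\le\|\nabla f(z-L(p))+p\|\le c\,\|\min\{z,Nz+p\}\|.$$

*(iv) There are a function $f:R^k\to R\cup\{+\infty\}$, not identically $+\infty$, and a continuous map $L:R^k\to R^k$ such that, for all $p$,*

$$Z(N,p)=L(p)+\arg\min_\zeta\,\{f(\zeta)+p^T\zeta\}.$$

*When these hold, $f$ in (iii) and (iv) can be chosen so that, for some matrix $V$ and some symmetric positive definite $Q$,*

$$f(\zeta)=\min_{t\ge0}\ \tfrac12(V^T\zeta+t)^TQ^{-1}(V^T\zeta+t),\qquad f^*(v)=\min\{\tfrac12\mu^TQ\mu\mid V\mu=v,\ \mu\ge0\}.\tag{3.1}$$

**Proof** Clearly (iii) implies (iv). If (ii) holds, then $Z(\hat N,B^Tp)$ is the set of minimizers of $\frac12\hat z^T\hat N\hat z+p^TB\hat z$ over $\hat z\ge0$. So (iv) holds with

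$$f(\zeta)=\inf\{\tfrac12\hat z^T\hat N\hat z\mid B\hat z=\zeta,\ \hat z\ge0\},\tag{3.2}$$

the infimum being attained when finite, by (F2). Step 1 proves that (iv) implies (i). Steps 2 to 5 derive (ii), (iii) and (3.1) from (i).

*Step 1: Necessity of (1.6).* Let $d_ie_i\le0$ for all $i$, and put

$$p=e_+-Nd_+,\qquad \tilde p=(-e)_+-N(-d)_+ .$$

Then $d_+\in Z(N,p)$, $(-d)_+\in Z(N,\tilde p)$ and $\tilde p-p=Nd-e$. Adding the two inequalities that express minimality in (iv) gives

$$\big(d-L(p)+L(\tilde p)\big)^T(Nd-e)\ge0.\tag{3.3}$$

Now let $\bar d$ satisfy the premise of (1.6). Fix $i$ and a sign $\tau=\pm1$ with $\tau(N\bar d)_i\le0$. Apply (3.3) to $d=\bar d+t\tau\varepsilon_i$ and $e=N\bar d$, divide by $t>0$, and let $t\to0$. Since $p$ and $\tilde p$ have the same limit, we obtain $\tau(N^T\bar d)_i\ge0$.

If $(N\bar d)_i=0$, both signs are allowed, and so $(N^T\bar d)_i=0$. Otherwise $(N^T\bar d)_i(N\bar d)_i\le0$. This is (1.6).

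*Step 2: A maximal monotone operator.* Assume (i). Take $z\in Z(N,-v)$ and $\tilde z\in Z(N,-\tilde v)$, with slacks $s=Nz-v$ and $\tilde s=N\tilde z-\tilde v$. Put $d=z-\tilde z$ and $e=s-\tilde s$. Then $Nd-e=v-\tilde v$ and $d_ie_i\le0$ for all $i$. So $(d,e)$ lies in one of the $2^k$ cones

$$\{(d,e)\mid\tau_id_i\ge0,\ \tau_ie_i\le0\ \ \forall i\},\qquad\tau\in\{-1,1\}^k.$$

By Hoffman's bound for linear systems [11], the same cone contains a pair $(\bar d,N\bar d)$ with $\|d-\bar d\|\le\theta\|v-\tilde v\|$, where $\theta$ depends only on $N$. By (1.6) and the signs in this cone,

$$\bar d^T(v-\tilde v)=-(\Lambda N\bar d)^Td-\bar d^Te\ge0.$$

Hence $d^T(v-\tilde v)\ge-\theta\|v-\tilde v\|^2$, a property known as cohypomonotonicity [4]. In other words,

$$T(v):=Z(N,-v)+\theta v$$

is monotone.

The pairs $(z,v)$ with $z\in Z(N,-v)$ are parametrized by $\xi\in R^k$ through $z=\xi_+$, $v=N\xi_+-(-\xi)_+$. The PL map $\xi\mapsto z+(\theta+1)v$ is injective, since equal images force equal $v$ by monotonicity, and then equal $z$ and $\xi$. Its range is open by invariance of domain, and closed as a finite union of polyhedral cones. So $I+T$ is onto, and $T$ is maximal by (F4).

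The domain $D$ of $T$ is the union of the images of the $2^k$ orthants under $\xi\mapsto v$. It is therefore a closed cone, and it is convex by (F4). It contains the nonpositive orthant and so has interior points. Consequently $D$ is already the union of those images that have interior points, which we call *regular cones*. On a regular cone $\xi$ is a linear function of $v$, so $T$ has a linear selection there.

Call a fan *adapted* if no cell crosses a facet hyperplane of a regular cone. Such fans exist by Lemma 2.2. For an adapted fan, $D$ is a union of cells, and on each cell $C\subset D$ we have a linear map $\eta_C$ with $\eta_C(v)\in T(v)$ for all $v\in C$.

*Step 3: The support function of $T(v)$.* For $v\in D$ put $\sigma(v;w):=\sup\{\eta^Tw\mid\eta\in T(v)\}$. We claim that

$$T(v)=\{\eta\mid\eta^Tw\le\sigma(v;w)\ \ \forall w\in D-v\}.\tag{3.4}$$

Indeed, let $\eta$ belong to the right side, and let $\tilde\eta\in T(v+w)$. Monotonicity gives $\tilde\eta^Tw\ge\sigma(v;w)\ge\eta^Tw$. So $\eta\in T(v)$ by maximality. The other inclusion is trivial.

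Fix an adapted fan. If $v+tw$ lies in a cell $C\subset D$ for all small $t\ge0$, then $\eta_C(v+tw)^Tw\ge\sigma(v;w)$ for small $t>0$, by monotonicity. Letting $t\to0$ and using $\eta_C(v)\in T(v)$, we get

$$\sigma(v;w)=\eta_C(v)^Tw.\tag{3.5}$$

In particular, if $v_i$ and $v_j$ are generators of $C$, then $\eta_C(v_i)^Tv_j=\sigma(v_i;v_j)$, *which does not depend on $C$*. Call this number $\beta_{ij}$, and put $\beta_{ij}=0$ for pairs that belong to no common cell in $D$.

For any $v\in D$ and $w\in D-v$, convexity of $D$ provides a cell $C$ as in (3.5). Moreover

$$v=\sum_i\lambda_i(v)v_i,\qquad w=\sum_j\lambda_j'(v;w)v_j,$$

and only generators of $C$ occur in these sums. Therefore

$$\sigma(v;w)=\sum_{i,j}\beta_{ij}\,\lambda_i(v)\,\lambda_j'(v;w).$$

Applying Lemma 2.1 to each term yields a PL map $K$ and a PQ function $\chi$ with

$$\sigma(v;w)=K(v)^Tw+\chi'(v;w)\qquad\forall v\in D,\ w\in D-v.\tag{3.6}$$

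*Step 4: A quadratic program for $\chi$.* Use Lemma 2.2 to choose a new adapted fan on each cell $C$ of which $\chi(v)=\frac12v^TH_Cv$, with $H_C$ symmetric. From now on, $V$ has as columns only the generators of the cells in $D$, and $E$ is the corresponding principal submatrix. Properties (a) and (b) persist, and $D=\{V\mu\mid\mu\ge0\}$.

At interior points of a cell $C\subset D$, (3.5) and (3.6) give $H_Cv=\eta_C(v)-K(v)$. By continuity this holds on all of $C$. Define the symmetric matrix

$$Q^0_{ij}:=\max\{\chi'(v_i;v_j),\ \chi'(v_j;v_i)\}.$$

Let $v_i$ be a generator of $C$ and $v_j$ any column of $V$. Since $\eta_C(v_i)\in T(v_i)$ and $v_j\in D-v_i$, (3.6) gives

$$v_j^TH_Cv_i\le\sigma(v_i;v_j)-K(v_i)^Tv_j=\chi'(v_i;v_j)\le Q^0_{ij}.\tag{3.7}$$

Equality holds throughout if $v_j$ is also a generator of $C$.

By (b), $Q^0+\gamma_1E$ is positive definite on the null space of $V$ for some $\gamma_1>0$. By (F3),

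$$Q:=Q^0+\gamma_1E+\gamma_2V^TV$$

is then positive definite for some $\gamma_2>0$. Consider the convex function

$$\phi(v):=\min\{\tfrac12\mu^TQ\mu\mid V\mu=v,\ \mu\ge0\},\tag{3.8}$$

which is $+\infty$ outside $D$.

For $v\in C\subset D$ take $\mu=\lambda(v)$ and $\zeta=H_Cv+\gamma_2v$. By (3.7), (a) and the nonnegativity of $E$, we have $(Q\mu)_j\ge v_j^T\zeta$ for every $j$, with equality for the generators of $C$. These are the Karush–Kuhn–Tucker conditions of (3.8). Hence

$$\phi(v)=\tfrac12v^T\zeta=\chi(v)+\tfrac12\gamma_2\|v\|^2\qquad\forall v\in D.\tag{3.9}$$

*Step 5: Conclusion.* Since $\phi$ is convex, $\zeta\in\partial\phi(v)$ exactly when $v\in D$ and $\zeta^Tw\le\phi'(v;w)$ for all $w\in D-v$. Comparing this with (3.4), (3.6) and (3.9) gives

$$\partial\phi(v)=T(v)-K(v)+\gamma_2v.$$

Thus, with $L(p):=K(-p)+(\theta+\gamma_2)p$,

$$Z(N,p)=L(p)+\partial\phi(-p)\qquad\forall p,\tag{3.10}$$

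both sides being empty when $-p\notin D$.

Let

$$f(\zeta):=\phi^*(\zeta)=\max_{\mu\ge0}\{\zeta^TV\mu-\tfrac12\mu^TQ\mu\}.$$

The maximizer $\mu(\zeta)$ is unique and PL, so $f$ is differentiable with PL gradient $V\mu(\zeta)$. Quadratic programming duality gives the first formula in (3.1). The second holds because $\phi$ is closed and convex. Now (3.10) reads

$$z\in Z(N,p)\iff\nabla f(z-L(p))+p=0.\tag{3.11}$$

Lemma 2.3, applied on the nonnegative orthant, gives (iii).

Finally put

$$B=[\,I\ \ {-I}\ \ 0\,],\qquad W=[\,V^T\ \ {-V^T}\ \ I\,],\qquad\hat N=W^TQ^{-1}W.$$

By (3.1), the function (3.2) is then our $f$. So $BZ(\hat N,B^Tp)$ is the set of minimizers of $f(\zeta)+p^T\zeta$, and (3.11) gives (ii). ∎

We return to (1.1). By [16, Proposition 2.2], $x\in\bar X$ if and only if $(x,u)\in Z(N,p)$ for some $u\in R^m$, where

$$N=\begin{pmatrix}M&-A^T\\A&0\end{pmatrix},\qquad p=\begin{pmatrix}q\\-b\end{pmatrix}.\tag{3.12}$$

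This $N$ is positive semidefinite. Let $f$, $V$, $Q$ and $L$ be the objects constructed for it above. Write $L(q,b)$ for the first $n$ components of $L(p)$, and define

$$f_b(\xi):=\inf_{u\in R^m}\{f(\xi,u)-b^Tu\}.$$

**3.2 Theorem** (The natural residual is equivalent to a gradient) *Let $M$ be positive semidefinite. There is a constant $c\ge1$, depending only on $M$ and $A$, with the following property. For every $b$ with $X\neq\emptyset$, the function $f_b$ is finite and convex, its gradient is piecewise affine and $c$-Lipschitz, and (1.4) holds. In particular, for every $q$,*

$$\bar X=L(q,b)+\arg\min_\xi\,\{f_b(\xi)+q^T\xi\}.$$

**Proof** Any $x^0\in X$ solves (1.1) with $q=-Mx^0$. So by (3.11), for that $q$, the function $f(\xi,u)+q^T\xi-b^Tu$ has a minimum. It follows that the convex function $f_b$ is finite. By (3.1) and (F2), the infimum defining it is attained. Consequently

$$g\in\partial f_b(\xi)\iff\nabla f(\xi,u)=(g,b)\ \text{ for some }u.\tag{3.13}$$

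Let $\kappa$ be a Lipschitz constant of $\nabla f$. Since $f$ is convex,

$$\|\nabla f(\zeta)-\nabla f(\tilde\zeta)\|^2\le\kappa\,(\nabla f(\zeta)-\nabla f(\tilde\zeta))^T(\zeta-\tilde\zeta).$$

For two pairs in (3.13) this becomes $\|g-\tilde g\|^2\le\kappa(g-\tilde g)^T(\xi-\tilde\xi)$. So $f_b$ is differentiable and $\nabla f_b$ is $\kappa$-Lipschitz. By (3.13) the graph of $\nabla f_b$ is a finite union of polyhedra, so $\nabla f_b$ is piecewise affine.

By (3.11), (3.12) and (3.13), $r(x)=0$ if and only if $\nabla f_b(x-L(q,b))+q=0$. Lemma 2.3 now gives (1.4), with constants that do not involve $b$. ∎

For a symmetric problem, the sensitivity of the solutions can be read from the optimal value. Theorem 3.2 supplies a substitute for the optimal value in the nonsymmetric case, namely

$$\phi_b(v):=f_b^*(v)=f^*(v,b)=\min\{\tfrac12\mu^TQ\mu\mid V\mu=(v,b),\ \mu\ge0\}.$$

We use it to estimate the best error bound of a solvable problem,

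$$\omega(\epsilon):=\sup\{\operatorname{dist}(x,\bar X)\mid x\in R^n,\ \|r(x)\|\le\epsilon\}.$$

With $v=-q$, define the scaled Taylor remainder

$$\rho(\epsilon):=\epsilon^{-1}\sup\{\phi_b(v+w)-\phi_b(v)-\phi_b'(v;w)\mid\|w\|\le\epsilon,\ \phi_b'(v;w)<\infty\}.$$

Both quantities may be $+\infty$.

**3.3 Theorem** (Order of the best error bound) *Let $M$ be positive semidefinite and let $c$ be the constant of Theorem 3.2. For all $q$ and $b$ for which (1.1) is solvable, and all $\epsilon>0$,*

$$\rho(\epsilon/c)\le\omega(\epsilon)\le2\rho(2c\epsilon).\tag{3.14}$$

**Proof** Let $Y:=\partial\phi_b(v)=\bar X-L(q,b)$ and $h(w):=\phi_b'(v;w)$. By (3.9), $\phi_b$ is piecewise quadratic on a polyhedron. So $h$ is closed and sublinear, and is the support function of $Y$. Put

$$\hat\omega(\epsilon):=\sup\{\operatorname{dist}(\xi,Y)\mid\|\nabla f_b(\xi)-v\|\le\epsilon\}.$$

By (1.4), $\hat\omega(\epsilon/c)\le\omega(\epsilon)\le\hat\omega(c\epsilon)$. It suffices to prove that $\rho(\epsilon)\le\hat\omega(\epsilon)\le2\rho(2\epsilon)$.

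Let $\xi\notin Y$ satisfy $\nabla f_b(\xi)=v+w$ with $\|w\|\le\epsilon$, so that $\xi\in\partial\phi_b(v+w)$. Let $\bar\xi$ be its projection on $Y$, and put $\tilde w=\epsilon(\xi-\bar\xi)/\|\xi-\bar\xi\|$. Then $h(\tilde w)=\bar\xi^T\tilde w$ and $h(w)\le\phi_b(v+w)-\phi_b(v)<\infty$. Using the subadditivity of $h$,

$$\begin{aligned}\epsilon\operatorname{dist}(\xi,Y)=\xi^T\tilde w-h(\tilde w)&\le\phi_b(v+w+\tilde w)-\phi_b(v+w)-h(\tilde w)\\&\le\phi_b(v+w+\tilde w)-\phi_b(v)-h(w+\tilde w)\\&\le2\epsilon\,\rho(2\epsilon).\end{aligned}$$

This is the upper estimate.

For the lower estimate put $\Delta(\xi):=f_b(\xi)-v^T\xi+\phi_b(v)\ge0$. Given $\xi$, let $\tilde\xi$ minimize $\Delta(\cdot)+\epsilon\|\cdot-\xi\|$. Then $\|\nabla\Delta(\tilde\xi)\|\le\epsilon$ and $\epsilon\|\tilde\xi-\xi\|\le\Delta(\xi)$. Hence

$$\epsilon\operatorname{dist}(\xi,Y)\le\epsilon\,\hat\omega(\epsilon)+\Delta(\xi).$$

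If $\|w\|\le\epsilon$ and $h(w)<\infty$, it follows that

$$\begin{aligned}\phi_b(v+w)-\phi_b(v)-h(w)&=\sup_\xi\{\xi^Tw-h(w)-\Delta(\xi)\}\\&\le\sup_\xi\{\epsilon\operatorname{dist}(\xi,Y)-\Delta(\xi)\}\le\epsilon\,\hat\omega(\epsilon).\qquad∎\end{aligned}$$

For small $\epsilon$ the remainder of the piecewise quadratic function $\phi_b$ is $O(\epsilon^2)$, so (3.14) contains the local bound of [15] for monotone problems. It also describes the error at all larger residuals, with one constant $c$ for all $q$ and $b$.

## 4. Concluding Remarks

The smallest nonsymmetric example already shows the features of Theorem 3.1. Let

$$N=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The LCP is solvable exactly when $p_1\ge0$. For $p_1>0$ its solution set is $\{0\}$ if $p_2>0$, the point $(-p_2,p_1)$ if $p_2<0$, and the segment $\{0\}\times[0,p_1]$ if $p_2=0$. Checking cases shows that, for every $p$, $Z(N,p)$ consists of the points $L(p)+\zeta$, where

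$$L(p)=\big(p_1+2(-p_2)_+,\ -(-p_2)_+\big)$$

and $(\zeta,t)$ solves

$$\min\ \tfrac12t^2+p^T\zeta\quad\text{subject to}\quad t+\zeta_1\ge0,\quad0\le\zeta_2\le t.$$

In no representation (3.10) of this example is $L$ affine. The skew part of its Jacobian would have to equal that of the solution, which differs between the quadrants $\{p_1>0,\ p_2>0\}$ and $\{p_1>0,\ p_2<0\}$.

Nor can the remainder $v\mapsto L(-v)$ be monotone. Within each of these quadrants the solutions satisfy $(z-\tilde z)^T(p-\tilde p)=0$. If both terms of (3.10) were monotone in $v$, then $\phi$ would be affine on each quadrant. The segment $\partial\phi(-p)$ would then have constant length along $p_2=0$, $p_1>0$, whereas its length is $p_1$.

Condition (1.6) holds for positive semidefinite matrices, for $P$-matrices and for direct sums of the two. It does not follow from convexity of the solution sets. For instance,

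$$N=\begin{pmatrix}1&1\\2&2\end{pmatrix}$$

is a row scaling of a positive semidefinite matrix, but it violates (1.6) at $d=(1,-1)$. By Theorem 3.1, no continuous translation turns its solution sets into the minimizers of one function tilted by $p^T\zeta$.

The linear convergence theorem for regular splittings of symmetric problems [15], [16, Theorem 3.4] applies to $\hat N$. If $Z(N,p)\ne\emptyset$, it gives iterates $\hat z^i$ for which $L(p)+B\hat z^i$ converges linearly to a point of $Z(N,p)$. We do not propose this as a method. The order of $\hat N$ in our construction may be very large, evaluating $L$ may be as hard as solving the problem, and we have no useful estimate of $c$. It is open whether, for positive semidefinite $N$, the order of $\hat N$ can be kept polynomial in that of $N$.
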